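# Averaged bounds on the optimal stopping boundary for Lévy processes with monotone or elliptic jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** In optimal stopping of a jump process, one interval on which the reward is strictly subharmonic can generate infinitely many continuation intervals. We show that the subharmonic set still controls the continuation region after averaging over additive shifts of the reward. We treat discounted problems whose associated running reward is bounded, uniformly continuous and of finite variation. On the line, the continuation region has on average no more components than the subharmonic set, for all such rewards and all discount rates, if and only if the Lévy measure has a monotone density on each half-line. In $\mathbb R^d$ we consider processes without Gaussian part whose small jumps are elliptic, for example with any measurable density comparable to $|y|^{-d-\alpha}$ near the origin. If the drift does not dominate at small scales, the average perimeter of the continuation region is at most a constant times that of the subharmonic set. For $d\ge2$ this drift condition is also necessary. Equivalently, we bound the total variation of the Gittins index by that of the running reward.

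**Key words:** Optimal stopping; Lévy processes; Gittins index; nonlocal obstacle problem; total variation; perimeter.

## 1. Introduction

### 1.1. The problem

Let $X$ be a Lévy process in $\mathbb R^d$ with Gaussian covariance $A$ and Lévy measure $\Pi$. For each $r>0$ its generator can be written as
$$
\mathcal Lu(x)=b_r\cdot\nabla u(x)+\tfrac12\operatorname{tr}(A\nabla^2u(x))+\int\big(u(x+y)-u(x)-y\cdot\nabla u(x)\mathbf 1_{\{|y|\le r\}}\big)\Pi(dy),
$$
which defines the truncated drift $b_r$. Fix a discount rate $q>0$. Let $\mathcal F$ be the class of bounded, uniformly continuous functions $f$ with finite total variation $\operatorname{Var}f$. For $f\in\mathcal F$ and $c\in\mathbb R$, set
$$
w_c(x)=\sup_\tau\mathbb E_x\int_0^\tau e^{-qt}\big(f(X_t)-c\big)\,dt,\qquad C_c=\{w_c>0\},\qquad D_c=\{f>c\}, \tag{1.1}
$$
where $\tau$ ranges over the stopping times with values in $[0,\infty]$.

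Terminal rewards fit this form. If $f=(\mathcal L-q)g$ with $g$ bounded, Dynkin's formula shows that the problem with terminal reward $g+c/q$ has value $g+c/q+w_c$. Thus $C_c$ is the continuation region of the shifted reward, and $D_c$ is the set on which that reward is strictly $q$-subharmonic.

Writing $\operatorname{Per}$ for perimeter, we ask whether
$$
\int_{\mathbb R}\operatorname{Per}(C_c)\,dc\le K\int_{\mathbb R}\operatorname{Per}(D_c)\,dc\qquad\text{for all }f\in\mathcal F. \tag{1.2}
$$
The sets $C_c$ are the superlevel sets $\{\xi>c\}$ of the *Gittins index*
$$
\xi(x)=\xi_f(x)=\sup_\tau\frac{\mathbb E_x\int_0^\tau e^{-qt}f(X_t)\,dt}{\mathbb E_x\int_0^\tau e^{-qt}\,dt},
$$
where only stopping times with positive denominator are allowed. By the coarea formula, (1.2) says that
$$
\operatorname{Var}\xi_f\le K\operatorname{Var}f. \tag{1.3}
$$

We consider two classes of processes.

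**Assumption 1** (monotone jumps). We have $d=1$, and $\Pi$ has a density that is nondecreasing on $(-\infty,0)$ and nonincreasing on $(0,\infty)$.

The drift and the Gaussian part are arbitrary here, and the density may vanish on a half-line. The second class is described through the function
$$
h(r)=r^{-2}\operatorname{tr}A+\int\min(1,|y|^2/r^2)\,\Pi(dy).
$$
Apart from the drift, $h(r)$ measures the rate at which $X$ leaves a ball of radius $r$ (Pruitt [19]). The function $h$ is nonincreasing and $r^2h(r)$ is nondecreasing.

**Assumption 2** (elliptic jumps). We have $A=0$ and $\Pi\neq0$, and there are $\gamma_0,r_0>0$ such that
$$
\Pi(dy)\ge\gamma_0\,h(|y|)\,|y|^{-d}\,dy\qquad\text{on }\{0<|y|\le r_0\}.
$$

This holds if $A=0$ and $\Pi$ has a density comparable to $|y|^{-d-\alpha}$ near the origin, with $0<\alpha<2$. No symmetry, homogeneity or continuity is required, and the large jumps are arbitrary. For this class the relevant condition on the drift is
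$$
\limsup_{r\downarrow0}\frac{|b_r|}{r\,h(r)}<\infty. \tag{B}
$$

### 1.2. Literature review and research motivation

Most explicit results on optimal stopping of Lévy processes concern rules with one or two thresholds; see [7, 17, 20]. Egami and Koike [8] proposed a construction for spectrally negative processes that does not fix the shape of the solution beforehand. They later gave a dual algorithm for more general processes [9]. Such methods raise the question of how complicated the solution can be.

Proposition 5.2 of [8] asserts that $m\le n$, where $m$ is the number of continuation intervals and $n$ is the number of components of the subharmonic set. For a diffusion this follows from the maximum principle. With jumps it can fail, because a gain available on one interval makes waiting profitable elsewhere. Section 6.1 gives an example with $n=1$ and $m=\infty$ in a model used in [8]. Inequality (1.2) is the averaged form of the bound $m\le n$, and it makes sense in every dimension.

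In the form (1.3), the question is an endpoint estimate for a maximal operator. For uniform motion on the line without discounting, $\xi_f$ is the one-sided Hardy–Littlewood maximal function of $f\ge 0$. Variation bounds on the line go back to Tanaka [21] and Aldaz and Pérez Lázaro [1]. Hajłasz and Onninen [12] raised the question in higher dimensions. See Weigt [22] for the dyadic operator, [18] for centered disks, and [6] for operators of convolution type. Those operators average over a prescribed geometric family. The Gittins index averages over all stopped occupation measures, and the optimal ones are determined by a free boundary problem.

For second-order obstacle problems, perimeter bounds are classical under a nondegeneracy condition; see [3], and [16] for the related Hele-Shaw flow. For nonlocal operators, the free boundary has been studied near regular points [5], and its measure has been estimated in the lower-dimensional obstacle problem associated with the fractional Laplacian [10]. We know of no earlier estimate of the form (1.2) for jump processes.

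Our main results are the following.

**(I)** *Let $d=1$. Inequality (1.2) holds with $K=1$ for every $q>0$ if and only if Assumption 1 holds. In that case the numbers $m(c)$ and $n(c)$ of components of $C_c$ and $D_c$ satisfy*
$$
\int_{\inf f}^{\sup f}m(c)\,dc\le\int_{\inf f}^{\sup f}n(c)\,dc,\qquad f\in\mathcal F. \tag{1.4}
$$

**(II)** *Let $d\ge1$ and $q>0$, and let Assumption 2 hold. If (B) holds, then (1.2) holds with a finite $K$ depending only on $X$ and $q$. If $d\ge2$ and (B) fails, then (1.2) fails for every finite $K$.*

We do not compute the best constant in (II). Gaussian components and one-sided jumps are covered only on the line.

The proofs have two steps. As $c$ decreases, the excess of $f$ over $c$ is swept onto the stopping region, and the total variation of the swept function decreases. This monotonicity is a form of the $L^1$ contraction principle of Brezis and Strauss [4]. The first step bounds the rate of decrease from below, in terms of the mean discounted exit time from $C_c$. The second and main step shows that this rate dominates $\operatorname{Per}(C_c)$, with no information on the shape of $C_c$. In $\mathbb R^d$ this needs a multiscale argument. It uses De Giorgi's excess (see [2]) and the idea, due to Jones [14], of summing squared flatness over dyadic cubes. Sorting dyadic cubes by density is also a feature of [22].

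Section 2 collects the tools, and Section 3 proves the lower bound on the rate. The necessity parts of (I) and (II) are in Section 4, and the sufficiency parts are in Section 5. Section 6 contains examples.

## 2. Mathematical tools

### 2.1. Variation and perimeter

For the facts in this subsection, see [2]. If the distributional gradient of $u\in L^1_{\rm loc}$ is a finite measure, we put $\operatorname{Var}u=|\nabla u|(\mathbb R^d)$; otherwise $\operatorname{Var}u=\infty$. We put $\operatorname{Per}(C)=\operatorname{Var}\mathbf 1_C$. The variation is lower semicontinuous under convergence in $L^1_{\rm loc}$. The coarea formula gives $\operatorname{Var}u=\int\operatorname{Per}\{u>t\}\,dt$. When this is finite,
$$
\nabla u=\int\nabla\mathbf 1_{\{u>t\}}\,dt,\qquad|\nabla u|=\int|\nabla\mathbf 1_{\{u>t\}}|\,dt. \tag{2.1}
$$
Write $\langle u\rangle_V$ for the mean of $u$ over $V$. On an open cube $V$ of side $r$ we have the Poincaré inequality
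$$
\int_V|u-\langle u\rangle_V|\,dx\le \mathrm{const}(d)\,r\,|\nabla u|(V). \tag{2.2}
$$

### 2.2. The Gittins index

**Lemma 2.1.** *Let $f$ be bounded and uniformly continuous.*

1. *We have $f\le\xi_f\le\sup f$, and every modulus of continuity of $f$ is one of $\xi_f$.*
2. *If $\chi\in C_b^\infty$ is nonnegative and $\chi(x)=0$, then $q\,\xi_\chi(x)\le\xi_{\mathcal L\chi}(x)$.*
3. *There are finite numbers $\varepsilon(R)$, depending only on $X$ and $R>0$, such that $\varepsilon(R)\to0$ as $R\to\infty$ and*
$$
\xi_f(x)\le\sup_{|y-x|\le R}f(y)+\varepsilon(R)\|f\|_\infty/q .
$$

*In particular, $\xi_f\to f$ pointwise as $q\to\infty$, and $\xi_f$ inherits any limit that $f$ has at infinity (at $\pm\infty$ if $d=1$).*

*Proof.* The map $f\mapsto\xi_f$ is monotone and positively homogeneous. It commutes with translations and with the addition of constants. Together with the choice $\tau=t\downarrow0$, this gives (1). Part (2) follows from Dynkin's formula:
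$$
0\le\mathbb E_x[e^{-q\tau}\chi(X_\tau)]=\mathbb E_x\int_0^\tau e^{-qt}(\mathcal L\chi-q\chi)(X_t)\,dt .
$$
For (3), take a smooth $\chi\ge0$ with $\chi(0)=0$ and $\chi=1$ outside the unit ball, and put $\chi_R=\chi((\cdot-x)/R)$. Then $f\le\sup_{|y-x|\le R}f+2\|f\|_\infty\chi_R$. Apply (2) and set $\varepsilon(R)=2\|\mathcal L\chi_R\|_\infty$. $\square$

The next lemma is proved in Appendix A.

**Lemma 2.2.** *Let $X^n$ be compound Poisson processes such that $X^n_1\to X_1$ in law. For fixed $q>0$ and $f\in\mathcal F$, their indices $\xi^n$ converge pointwise to $\xi$. Hence $\operatorname{Var}\xi\le\liminf_n\operatorname{Var}\xi^n$.*

It therefore suffices to prove (1.2) for compound Poisson approximations of $X$, with a uniform constant.

## 3. The loss of variation under sweeping

In this section $X$ is compound Poisson with jump measure $\Pi$ of total mass $\lambda$. Put
$$
Ju(x)=\int u(x+y)\,\Pi(dy),\qquad\kappa=q+\lambda,
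$$
so that $q-\mathcal L=\kappa-J$. The equation
$$
\kappa w=(f-c+Jw)^+ \tag{3.1}
$$
has a unique bounded solution, by contraction. It satisfies $(q-\mathcal L)w\ge f-c$, with equality on $\{w>0\}$. Dynkin's formula then shows that $w=w_c$ and that $\tau_c=\inf\{t\ge0:X_t\notin C_c\}$ is optimal. The function $T_c(x)=\mathbb E_x\int_0^{\tau_c}e^{-qt}dt$ satisfies
$$
\kappa T_c=\mathbf 1_{C_c}(1+JT_c),\qquad\kappa^{-1}\mathbf 1_{C_c}\le T_c\le q^{-1}\mathbf 1_{C_c}. \tag{3.2}
$$

For an integrable $k\ge0$ and a measure $\mu$, write $k\star\mu(x)=\int k(y-x)\,\mu(dy)$, and use the same notation for functions. If $\operatorname{Var}u<\infty$, define
$$
\Lambda_k(u)=\int\big(k\star|\nabla u|-|k\star\nabla u|\big)\,dx=\|k\|_1\operatorname{Var}u-\operatorname{Var}(k\star u).
$$
This is the variation that $u$ loses by cancellation when it is averaged with $k$. It is nonnegative and superadditive in $k$.

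**Proposition 3.1.** *Let $f\in\mathcal F$ and suppose that $\Pi(dy)\ge k(y)\,dy$. There is a function $a\ge0$ with $\int a(c)\,dc\le\operatorname{Var}f$ such that*
$$
q\operatorname{Var}T_c+\Lambda_k(T_c)\le a(c)\qquad\text{for almost every }c. \tag{3.3}
$$

*Proof.* Iterating (3.1) from $w=0$ gives $\operatorname{Var}w_c\le q^{-1}\operatorname{Var}f$. Define the swept function
$$
\nu_c=\min(c,f+Jw_c)=f+Jw_c-\kappa w_c .
$$
It has finite variation, and $\nu_c=f$ for $c\ge\sup f$.

Let $c<c'$ and $U=w_c-w_{c'}\ge0$. Then
$$
F:=\nu_c+\kappa U=\nu_{c'}+JU .
$$
We have $\nu_c\le c$, with equality wherever $U>0$. Hence $\nu_c=\min(F,c)$ and $\kappa U=(F-c)^+$. By the coarea formula,
$$
\operatorname{Var}\nu_c+\kappa\operatorname{Var}U=\operatorname{Var}F\le\operatorname{Var}\nu_{c'}+\operatorname{Var}(JU).
$$
Also $\operatorname{Var}(JU)\le\operatorname{Var}(k\star U)+(\lambda-\|k\|_1)\operatorname{Var}U$. It follows that
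$$
q\operatorname{Var}U+\Lambda_k(U)\le\operatorname{Var}\nu_{c'}-\operatorname{Var}\nu_c . \tag{3.4}
$$
Thus $c\mapsto\operatorname{Var}\nu_c$ is nondecreasing, with values in $[0,\operatorname{Var}f]$. Let $a$ be its derivative, and fix $c$ at which it exists and is finite.

The optimality of $\tau_c$ and $\tau_{c'}$ gives $T_{c'}\le U/(c'-c)\le T_c$. As $c'\downarrow c$ we have $C_{c'}\uparrow C_c$. A path takes finitely many values in bounded time, so $T_{c'}\uparrow T_c$. Hence $U/(c'-c)\to T_c$ boundedly, and the variations stay bounded by (3.4).

Both terms on the left of (3.4) are lower semicontinuous under such convergence. For $\Lambda_k$ with $k\in C_c$ this is Fatou's lemma, since the gradients converge vaguely. It extends to integrable $k$ because $|\Lambda_k(u)-\Lambda_{k'}(u)|\le2\|k-k'\|_1\operatorname{Var}u$. Dividing (3.4) by $c'-c$ and letting $c'\downarrow c$ proves (3.3). $\square$

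## 4. Necessary conditions

**Proposition 4.1.** *Let $d=1$. If $\operatorname{Var}\xi_f\le\operatorname{Var}f$ for all $q>0$ and all $f\in C_c^\infty$, then Assumption 1 holds.*

*Proof.* Let $f\in C_c^\infty$ be an even probability density, nonincreasing on $[0,\infty)$ and supported in $[-\varepsilon,\varepsilon]$. By Lemma 2.1, $\xi_f$ is continuous, $\xi_f(0)=f(0)$ and $\xi_f(\pm\infty)=0$. Since $\operatorname{Var}\xi_f\le2f(0)$, the function $\xi_f$ is nondecreasing on $(-\infty,0)$ and nonincreasing on $(0,\infty)$.

Let $|x|>\varepsilon$. The choice $\tau=\infty$, Dynkin's formula and Lemma 2.1(2) give
$$
q\,\mathbb E_x\int_0^\infty e^{-qt}\mathcal Lf(X_t)\,dt\le q\,\xi_f(x)\le\xi_{\mathcal Lf}(x).
$$
As $q\to\infty$, both bounds tend to $\mathcal Lf(x)=\int f(x+y)\,\Pi(dy)$. So the mollification of $\Pi$ by $f$ is nondecreasing on $(-\infty,-\varepsilon)$ and nonincreasing on $(\varepsilon,\infty)$. Letting $\varepsilon\downarrow0$, the distributional derivative of $\Pi$ is nonnegative on $(-\infty,0)$ and nonpositive on $(0,\infty)$. This is Assumption 1. $\square$

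**Proposition 4.2.** *Let $d\ge2$ and $q>0$. If $X$ is a nondeterministic Lévy process for which (B) fails, then (1.2) fails for every finite $K$.*

*Proof.* Choose $r_n\downarrow0$ such that $t_n=r_n/|b_{r_n}|$ satisfies $t_nh(r_n)\to0$. In particular $t_n\to0$. After passing to a subsequence and rotating, $b_{r_n}/|b_{r_n}|$ tends to the first basis vector $\mathbf e_1$.

Put $X^n_t=X_{t_nt}/r_n$. The rate of its jumps larger than $1$ and the variance of its remaining martingale part per unit time are at most $t_nh(r_n)$. Hence $X^n_t-X^n_0\to t\mathbf e_1$ in probability, locally uniformly in $t$.

Fix a nonnegative $f\in C_c^\infty$ equal to $1$ on $[-1,1]^d$. Let $\xi^n$ be its index for the process $X^n$ and the discount rate $qt_n$. By scaling, (1.3) would give $\operatorname{Var}\xi^n\le K\operatorname{Var}f$ for all $n$. For $s>1$ and $x'\in(-1,1)^{d-1}$, the deterministic time $\tau=s$ gives
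$$
\liminf_n\xi^n(-s,x')\ge1/s .
$$
Each $\xi^n$ is nonnegative and Lipschitz, and vanishes at infinity. Therefore
$$
\operatorname{Var}\xi^n\ge\int|\partial_d\xi^n|\,dx\ge\int_{\mathbb R^{d-1}}\xi^n(y,0)\,dy .
$$
The right side tends to infinity by Fatou's lemma, since $\int_1^\infty ds/s=\infty$. $\square$

## 5. Sufficient conditions

### 5.1. Monotone jumps

**Proposition 5.1.** *Under Assumption 1, $\operatorname{Var}\xi_f\le\operatorname{Var}f$ for all $q>0$ and $f\in\mathcal F$. Moreover, (1.4) holds.*

*Proof.* Suppose first that $X$ is compound Poisson with a bounded jump density $\pi$ satisfying Assumption 1. Apply Proposition 3.1 with $k=\pi$. Fix $c$ satisfying (3.3), and write $T=T_c$, $C=C_c$ and $G=JT$. Then
$$
\kappa\operatorname{Var}T-\operatorname{Var}G\le a(c). \tag{5.1}
$$
By (3.2) and the coarea formula, $\operatorname{Per}(C)\le\kappa\operatorname{Var}T<\infty$. Up to a null set, $C$ is therefore a finite union of intervals with disjoint closures. Let $Z$ be the set of their finite endpoints, so that $\#Z=\operatorname{Per}(C)$. The function $G$ is Lipschitz, and $\kappa T=\mathbf 1_C(1+G)$. Hence
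$$
\kappa\operatorname{Var}T-\operatorname{Var}G=\sum_{z\in Z}\big(1+G(z)\big)-\int_{\mathbb R\setminus C}|G'|\,dx. \tag{5.2}
$$

On a complementary interval $[z_1,z_2]$, write $G=G_-+G_+$, where
$$
G_-(x)=\int_{y<z_1}T(y)\pi(y-x)\,dy,\qquad G_+(x)=\int_{y>z_2}T(y)\pi(y-x)\,dy .
$$
Both are nonnegative. By Assumption 1, $G_-$ is nonincreasing and $G_+$ is nondecreasing on this interval. So
$$
\int_{z_1}^{z_2}|G'|\,dx\le G_-(z_1)+G_+(z_2)\le G(z_1)+G(z_2).
$$
On an unbounded complementary interval the same bound holds without the term for an infinite endpoint. Now (5.1) and (5.2) give $\operatorname{Per}(C_c)\le a(c)$. Integrating over $c$ proves $\operatorname{Var}\xi_f\le\operatorname{Var}f$.

For general $X$ with jump density $\pi$, let $X^n$ be compound Poisson with density $\min(\pi,n)$ plus two further terms. The first is constant on $[-\varepsilon_n,\varepsilon_n]$ and has second moment $A$. The second is constant on $[0,\varepsilon_n]$ or on $[-\varepsilon_n,0]$, and is chosen so that $X^n$ has the same truncated drift $b_1$ as $X$. These densities satisfy Assumption 1. If $\varepsilon_n\downarrow0$ fast enough, the second moment of the last term tends to $0$, and the characteristic exponents converge. Lemma 2.2 gives the variation bound for $X$.

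Finally, let $u$ be continuous and of finite variation on $\mathbb R$. For almost every $c$, the set $\{u=c\}$ is finite and contains no local extremum. For such $c$, other than $u(\pm\infty)$, twice the number of components of $\{u>c\}$ equals
$$
\operatorname{Per}\{u>c\}+\mathbf 1_{\{u(-\infty)>c\}}+\mathbf 1_{\{u(+\infty)>c\}} .
$$
The functions $f$ and $\xi_f$ have the same limits at $\pm\infty$ and take values in $[\inf f,\sup f]$. So the left side of (1.4) minus its right side equals $\frac12(\operatorname{Var}\xi_f-\operatorname{Var}f)\le0$. $\square$

**Remark 5.1.** Suppose that $\Pi$ is the sum of a measure satisfying Assumption 1 and an arbitrary finite measure of mass $\lambda'$. Then (1.2) holds with $K=1+\lambda'/q$. Indeed, by approximation we may assume that the finite measure has a density in $C_c^\infty$. It adds at most $\lambda'\operatorname{Var}T\le\lambda'a(c)/q$ to the integral in (5.2).

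### 5.2. Elliptic jumps

**Proposition 5.2.** *Let $d\ge1$ and $q>0$. Under Assumption 2 and condition (B), there is $K=K(X,q)<\infty$ such that $\operatorname{Var}\xi_f\le K\operatorname{Var}f$ for all $f\in\mathcal F$.*

We first reduce the proposition to a geometric estimate, which is then proved in four lemmas.

All cubes are open. The side of a cube $Q$ is $\ell(Q)$, and $tQ$ is the concentric cube of side $t\ell(Q)$. The letters $Q$ and $R$ denote dyadic cubes, and $r,s$ denote powers of $2$. Put $M=30\sqrt d$. A dilation of $X$ does not affect (1.3), so we assume $r_0\ge M\sqrt d$. By (B), $|b_r|/(rh(r))$ is bounded on $(0,1]$. The constants implicit in $\lesssim$ depend only on $X$ and $q$.

**The approximating processes.** Let $\delta\le1/4$ be a power of $2$. Let $X^\delta$ be compound Poisson, with jump measure $\Pi^\delta$ equal to the sum of

- the restriction of $\Pi$ to $\{|y|>\delta\}$;
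- the measure $h(\delta)\delta^{-d}\mathbf 1_{\{|y|\le\delta\}}\,dy$;
- an atom of mass $|b_\delta|/\delta$ at $\delta b_\delta/|b_\delta|$, omitted if $b_\delta=0$.

For $r\ge\delta$, the truncated drift of $X^\delta$ is $b_r$. The last two parts have second moment $\lesssim\delta^2h(\delta)$, which tends to $0$. Hence $X^\delta_1\to X_1$ in law as $\delta\downarrow0$. For the rest of this section, $\mathcal L$, $J$, $\kappa$, $C_c$ and $T_c$ refer to $X^\delta$.

Let $B_s$ be the cube of side $(M+1)s$ centered at $0$, and put
$$
k_r=\sum_{r\le s\le1}h(s)s^{-d}\mathbf 1_{B_s}\quad(\delta\le r\le1),\qquad\Psi(s)=h(\max(s,\delta)).
$$
There is $\gamma_1>0$, independent of $\delta$, such that
$$
\Pi^\delta\ge\gamma_1k_\delta\,dy\ge\gamma_1k_r\,dy,\qquad q+\|k_r\|_1\lesssim h(r),\qquad\kappa\lesssim h(\delta). \tag{5.3}
$$
For the first bound, note that $k_\delta$ is supported in $\{|y|\le r_0\}$ and that $k_\delta(y)\lesssim h(\rho)\rho^{-d}$ with $\rho=\max(|y|,\delta)$. For the second, Assumption 2 gives $h(s)\lesssim\Pi(s<|y|\le2s)$, and we sum over $r\le s\le1$. The third follows from (B).

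A star denotes the adjoint of a generator. For a fixed $\varphi\in C_c^\infty$ and $s\le1$, the function $\varphi_s=\varphi((\cdot-z)/s)$ satisfies
$$
\|\mathcal L^*\varphi_s\|_\infty\lesssim\Psi(s),\qquad\|\mathcal L^*\varphi_s\|_1\lesssim s^d\Psi(s), \tag{5.4}
$$
with constants that also depend on $\varphi$. For $s\ge\delta$ this follows from Taylor's formula with truncation at $s$, condition (B), and $\delta^2h(\delta)\le s^2h(s)$. For $s<\delta$ it follows from $\kappa\lesssim h(\delta)$.

**The excess.** Apply Proposition 3.1 with $k=\gamma_1k_\delta$. Fix $c$ satisfying (3.3), and write $T=T_c$ and $C=C_c$. Define
$$
\operatorname{ex}(Q)=\min_{|e|=1}\int_{MQ}\big(|\nabla T|-e\cdot\nabla T\big)=|\nabla T|(MQ)-|\nabla T(MQ)|,
$$
and let $e_Q$ be a minimizer. If $\ell(Q)=s$ and $x\in Q$, then $MQ\subset x+B_s$. Hence $\Lambda_{\mathbf 1_{B_s}}(T)\ge s^d\sum_{\ell(Q)=s}\operatorname{ex}(Q)$. By superadditivity of $\Lambda_k$,
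$$
\mathcal N:=\operatorname{Var}T+\sum_{\delta\le\ell(Q)\le1}h(\ell(Q))\operatorname{ex}(Q)\lesssim a(c). \tag{5.5}
$$
Our aim is to prove that $\operatorname{Per}(C)\lesssim\mathcal N$.

Since $\{T>t\}=C$ for $0<t<1/\kappa$, formula (2.1) gives the inequality of measures
$$
|\nabla\mathbf 1_C|-e\cdot\nabla\mathbf 1_C\le\kappa\big(|\nabla T|-e\cdot\nabla T\big),\qquad|e|\le1. \tag{5.6}
$$
Taking $e=0$ shows that $\operatorname{Per}(C)<\infty$.

The first lemma says that, where the excess is small, both high and low values of $T$ persist on a larger cube.

**Lemma 5.1.** *For every dyadic cube $R$ of side $s$ there are dyadic cubes $R^+,R^-\subset MR$ of side $2s$ such that*
$$
\frac1{|R||R^\pm|}\int_R\int_{R^\pm}\big(\pm(T(x)-T(y))\big)^+\,dy\,dx\lesssim s^{1-d}\operatorname{ex}(R).
$$

*Proof.* Let $x_R$ be the center of $R$, and let $R^+$ be a dyadic cube of side $2s$ whose closure contains $x_R+10\sqrt d\,s\,e_R$. Every $v\in R^+-R$ has the form $10\sqrt d\,s(e_R+z)$ with $|z|\le1/4$. If a unit vector $n$ satisfies $v\cdot n<0$, then $e_R\cdot n<1/4$. Hence $(v\cdot n)^-\lesssim s(1-e_R\cdot n)$ for all unit vectors $n$.

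Segments from $R$ to $R^+$ stay in a compact subset of $MR$. Integration along them gives
$$
\int_{R\cap(R^+-v)}\big(T(x)-T(x+v)\big)^+dx\le\int_{MR}(v\cdot\nabla T)^-\lesssim s\operatorname{ex}(R).
$$
Now integrate over $v\in R^+-R$. For $R^-$, replace $T$ and $e_R$ by their negatives. $\square$

For $\delta\le\ell(Q)\le1$, define
$$
E(Q)=h(\ell(Q))\,\langle T\rangle_{3Q},\qquad S(Q)=1+\sum_{Q'\supseteq Q,\ \ell(Q')\le1}E(Q').
$$
The quantity $S(Q)$ measures the source that jumps of larger scales contribute to equation (3.2) near $Q$. Indeed, if $x\in5Q$ and $Q'\supseteq Q$ has side $s$, then $3Q'\subset x+B_s$. Therefore
$$
1+k_{\ell(Q)}\star T\gtrsim S(Q)\qquad\text{on }5Q. \tag{5.7}
$$

Let $\eta>0$ be a small constant. Call $Q$ *good* if $E(Q)\ge\eta S(Q)$, and *bad* otherwise. A *transition cube* is a good cube of side at most $1/2$ whose dyadic parent is bad. The next lemma shows that every transition cube forces a loss of variation.

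**Lemma 5.2.** *If $\eta$ is small enough, depending only on $X$ and $q$, the following statements hold.*

1. *Every cube $Q$ of side $\delta$ with $|Q\cap C|\ge|Q|/4$ is good.*
2. *Every transition cube $Q$ of side $r$ satisfies*
$$
\eta\,r^{d-1}\lesssim W(Q):=\sum_{R\subset5Q,\ \ell(R)\le r}\Big(\frac{\ell(R)}r\Big)^{1/2}\Psi(\ell(R))\operatorname{ex}(R).
$$
*This sum includes the dyadic cubes of side less than $\delta$.*

*Proof.* By (3.2), (5.3) and (5.7), a cube $Q$ of side $\delta$ has $T\gtrsim S(Q)/h(\delta)$ on $Q\cap C$. This proves (1).

For (2), put $S=S(Q)$ and $t=\langle T\rangle_{3Q}$. The triple of the parent of $Q$ contains $5Q$. Since $Q$ is good and its parent is bad,
$$
t\,h(r)\ge\eta,\qquad h(r)\langle T\rangle_{5Q}\lesssim\eta S. \tag{5.8}
$$
It suffices to derive a contradiction from
$$
W(Q)\le\varepsilon\,t\,h(r)\,r^{d-1} \tag{5.9}
$$
when $\varepsilon$ and $\eta$ are small. The implicit constants below are independent of both.

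*Step 1: a cube on which $T$ is rarely much below $t$.* Let $s_0$ be the largest power of $2$ with $Ms_0\le r$. Choose $R_0\subset3Q$ of side $s_0$ with $\langle T\rangle_{R_0}\ge t$, and put $V=R_0^+\subset5Q$. Let $u=(1-T/t)^+$. By Jensen's inequality, Lemma 5.1 and (5.9),
$$
\langle u\rangle_V\lesssim t^{-1}r^{1-d}\operatorname{ex}(R_0)\lesssim\varepsilon. \tag{5.10}
$$

*Step 2: a covering of $\frac12V\setminus C$.* Call a cube $R$ of side $s\le r$ *heavy* if
$$
\langle u\rangle_R\ge\tfrac12-\tfrac14(s/r)^{1/2},
$$
and *rough* if
$$
\operatorname{ex}(R)\ge\gamma_2\,(s/r)^{1/2}\,t\,s^{d-1}.
$$
We have $u(x)-u(y)\le(T(y)-T(x))^+/t$. By Lemma 5.1, we can therefore fix $\gamma_2>0$ so that $R^-$ is heavy whenever $R$ is heavy and not rough, and $s\le r/2$.

Since $u=1$ outside $C$, almost every $x\in\frac12V\setminus C$ lies in arbitrarily small heavy cubes. Start from one of them and pass repeatedly from $R$ to $R^-$, until a rough cube is reached. The sides double at each step, so $x\in2MR$ for every cube $R$ of this chain.

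Let $s_1$ be the largest power of $2$ with $4Ms_1\le s_0$. The cubes of the chain with side at most $s_1$ lie in $V$. By (5.10), no cube of side $s_1$ in $V$ is heavy when $\varepsilon$ is small. So the chain reaches a rough cube before that scale.

Let $\mathcal R$ be the family of rough cubes in $V$. We have shown that the cubes $2MR$, $R\in\mathcal R$, cover $\frac12V\setminus C$ up to a null set. By roughness and (5.9),
$$
\sum_{R\in\mathcal R}|R|\,\Psi(\ell(R))\lesssim\frac rt\,W(Q)\le\varepsilon\,h(r)\,r^d . \tag{5.11}
$$
As $\Psi(\ell(R))\ge h(r)$, we also have $\sum_{R\in\mathcal R}|R|\lesssim\varepsilon r^d$.

*Step 3: testing the equation.* Let $\mathcal L_1$ be the compound Poisson generator with jump measure $\Pi^\delta-\gamma_1k_r\,dy$. By (5.3), it satisfies (5.4) for $s\le r$. On $C\cap5Q$, equation (3.2) and the bounds (5.3) and (5.7) give
$$
-\mathcal L_1T=1+\gamma_1k_r\star T-(q+\gamma_1\|k_r\|_1)T\ge2\gamma_3S-\gamma_4h(r)T
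$$
with positive constants $\gamma_3,\gamma_4$. Put $t_*=\gamma_3S/(\gamma_4h(r))$ and $T_*=\min(T,t_*)$. Where $T\le t_*$ we have $-\mathcal L_1T_*\ge-\mathcal L_1T$. Where $T>t_*$ the function $T_*$ is maximal, so $-\mathcal L_1T_*\ge0$. Thus
$$
-\mathcal L_1T_*\ge\gamma_3S\,\mathbf 1_{\{T\le t_*\}}\qquad\text{on }C\cap5Q. \tag{5.12}
$$

We use rescalings of two fixed smooth functions with values in $[0,1]$. Let $\varphi_0$ be supported in $\frac12V$, with $\int\varphi_0\gtrsim r^d$. For $R\in\mathcal R$, let $\varphi_R$ be supported in $3MR$ and equal to $1$ on $2MR$. By Step 2, the function
$$
\varphi=\Big(\varphi_0-\sum_{R\in\mathcal R}\varphi_R\Big)^+
$$
vanishes almost everywhere outside $C\cap5Q$. Convexity of the positive part gives
$$
-\mathcal L_1^*\varphi\le(-\mathcal L_1^*\varphi_0)^++\sum_{R\in\mathcal R}|\mathcal L_1^*\varphi_R| .
$$
The first term vanishes outside $V$ and is $\lesssim h(r)$. Integrate (5.12) against $\varphi$, and use (5.4), (5.8) and (5.11):
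$$
\gamma_3S\int_{\{T\le t_*\}}\varphi\le\int T_*\,(-\mathcal L_1^*\varphi)\lesssim h(r)\int_{5Q}T+t_*\,\varepsilon\,h(r)r^d\lesssim(\eta+\varepsilon)S\,r^d .
$$
By (5.8) and Chebyshev's inequality, $|5Q\cap\{T>t_*\}|\lesssim\eta r^d$. Consequently
$$
r^d\lesssim\int\varphi_0\le\int_{\{T\le t_*\}}\varphi+\sum_{R\in\mathcal R}\int\varphi_R+|5Q\cap\{T>t_*\}|\lesssim(\eta+\varepsilon)r^d .
$$
This is impossible for small $\eta$ and $\varepsilon$. $\square$

We now fix $\eta$. Call a cube $Q$ with $\delta\le\ell(Q)\le1$ *dense* if $|Q\cap C|\ge|Q|/2$. A *boundary cube* is a dense cube whose closure meets the closure of a nondense cube of the same side. For a boundary cube $Q$ of side $r$, both $C$ and its complement fill a fixed fraction of $3Q$. Since $T=0$ outside $C$, inequality (2.2) gives
$$
|\nabla\mathbf 1_C|(3Q)\gtrsim r^{d-1},\qquad h(r)\,|\nabla T|(3Q)\gtrsim r^{d-1}E(Q). \tag{5.13}
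$$

**Lemma 5.3.** *We have*
$$
\sum_{Q\text{ dense and bad}}\ell(Q)^{d-1}\lesssim\mathcal N,\qquad\sum_{Q\text{ good boundary cube}}\frac{\ell(Q)^{d-1}}{E(Q)}\lesssim\operatorname{Per}(C).
$$

*Proof.* Let $Q$ be dense and bad. The cubes of side $\delta$ in which $C$ has density at least $1/4$ fill at least a third of $Q$. They are good by Lemma 5.2(1), so each lies in a transition cube contained in $Q$. Hence $|Q|\le3\sum|R|$, where $R$ ranges over the transition cubes in $Q$. Divide by $\ell(Q)$ and sum over $Q$. Summing a geometric series and using Lemma 5.2(2), we obtain
$$
\sum_{Q\text{ dense and bad}}\ell(Q)^{d-1}\lesssim\sum_{R\text{ transition}}\ell(R)^{d-1}\lesssim\sum_{\delta\le\ell(R)\le1}W(R).
$$

Put $\Sigma(s)=\sum_{\ell(R)=s}\operatorname{ex}(R)$. The last sum is
$$
\lesssim\sum_{\delta\le s\le1}h(s)\Sigma(s)+h(\delta)\sum_{s<\delta}(s/\delta)^{1/2}\Sigma(s).
$$
For $s<\delta$ we have $\Sigma(s)\lesssim\Sigma(\delta)$. To see this, use in the definition of $\operatorname{ex}(R)$ the direction $e_{Q'}$ of the cube $Q'\supset R$ of side $\delta$. The cubes $MR$ lie in $MQ'$ and have bounded overlap. This proves the first estimate.

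By (5.13), the second estimate follows once we show that, for every $x$,
$$
\sum_{Q\text{ good},\ x\in3Q}\frac1{E(Q)}\lesssim1. \tag{5.14}
$$
List these cubes as $Q_1,Q_2,\dots$ in order of nonincreasing side. At most $3^d$ have any given side. Let $i<j$. If $\ell(Q_i)\le1/4$, the ancestor $Q'$ of $Q_j$ with side $4\ell(Q_i)$ satisfies $3Q_i\subset3Q'$, so $E(Q_i)\lesssim E(Q')$. If $\ell(Q_i)>1/4$, then $E(Q_i)\lesssim1$ because $T\le1/q$. Since $Q_j$ is good, it follows that
$$
1+\sum_{i<j}E(Q_i)\lesssim S(Q_j)\lesssim E(Q_j).
$$
So $E(Q_j)\ge\gamma(1+\gamma)^{j-1}$ for a constant $\gamma>0$, which proves (5.14). $\square$

It remains to recover the perimeter from the directions $e_Q$. For $\delta\le\ell(Q)\le1/2$, put
$$
\theta(Q)=\max\big\{|e_{Q'}-e_Q|:\ Q'\subset7Q,\ \ell(Q')\in\{\ell(Q),2\ell(Q)\}\big\}.
$$
For $\ell(Q)=1$, put $\theta(Q)=1$. Let $\mathcal B$ be the family of all boundary cubes.

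**Lemma 5.4.** *We have*
$$
\sum_{Q\in\mathcal B}\ell(Q)^{d-1}E(Q)\theta(Q)^2\lesssim\mathcal N \tag{5.15}
$$
*and*
$$
\operatorname{Per}(C)\lesssim\mathcal N+\big(\mathcal N\operatorname{Per}(C)\big)^{1/2}+\sum_{Q\in\mathcal B}\ell(Q)^{d-1}\theta(Q). \tag{5.16}
$$

*Proof.* Write $\nabla T=n|\nabla T|$ with $|n|=1$. Then $\int_{MQ}|n-e_Q|^2\,d|\nabla T|=2\operatorname{ex}(Q)$. Let $\ell(Q)\le1/2$, and let $Q'$ attain the maximum defining $\theta(Q)$. Since $3Q\subset MQ\cap MQ'$,
$$
\theta(Q)^2\,|\nabla T|(3Q)\lesssim\operatorname{ex}(Q)+\operatorname{ex}(Q'). \tag{5.17}
$$
Combine this with (5.13) and sum over $Q$. Each $Q'$ occurs a bounded number of times. The cubes of side $1$ contribute $\lesssim\operatorname{Var}T$, directly by (5.13). This proves (5.15). By (5.6), the argument for (5.17) also applies to $\nabla\mathbf 1_C$, with an extra factor $\kappa\lesssim h(\delta)$. Hence
$$
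\sum_{\ell(Q)=\delta}\theta(Q)^2\,|\nabla\mathbf 1_C|(Q)\lesssim\mathcal N. \tag{5.18}
$$

For each $r\in[\delta,1]$, take a smooth partition of unity $(\zeta_Q)_{\ell(Q)=r}$ with $\zeta_Q\ge0$ supported in $2Q$ and $|\nabla\zeta_Q|\lesssim1/r$. Let $C^{(r)}$ be the union of the dense cubes of side $r$, and set
$$
z_r=\sum_{\ell(Q)=r}\zeta_Qe_Q,\qquad I_r=\int z_r\cdot\nabla\mathbf 1_{C^{(r)}} .
$$
There are finitely many boundary cubes, by (5.13), so each $C^{(r)}$ has finite perimeter. We compare $\oper{}$$\operatorname{Per}(C)$ with $I_\delta$, and then telescope.

*The finest scale.* By (5.6),
$$
\operatorname{Per}(C)-\int z_\delta\cdot\nabla\mathbf 1_C=\sum_{\ell(Q)=\delta}\int\zeta_Q\big(|\nabla\mathbf 1_C|-e_Q\cdot\nabla\mathbf 1_C\big)\lesssim\mathcal N .
$$
On a cube $Q$ of side $\delta$ we have $|\operatorname{div}z_\delta|\lesssim\theta(Q)/\delta$. By (2.2), we also have $\int_Q|\mathbf 1_C-\mathbf 1_{C^{(\delta)}}|\lesssim\delta|\nabla\mathbf 1_C|(Q)$. Integration by parts, the Cauchy–Schwarz inequality and (5.18) give
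$$
\Big|\int z_\delta\cdot\nabla\mathbf 1_C-I_\delta\Big|\lesssim\sum_{\ell(Q)=\delta}\theta(Q)\,|\nabla\mathbf 1_C|(Q)\lesssim\big(\mathcal N\operatorname{Per}(C)\big)^{1/2}.
$$

*Consecutive scales.* For $\delta\le r\le1/2$,
$$
I_r-I_{2r}=\int(z_r-z_{2r})\cdot\nabla\mathbf 1_{C^{(r)}}-\int\big(\mathbf 1_{C^{(r)}}-\mathbf 1_{C^{(2r)}}\big)\operatorname{div}z_{2r}\,dx .
$$
The measure in the first integral is carried by faces of boundary cubes $Q$ of side $r$. On those faces $|z_r-z_{2r}|\le2\theta(Q)$.

The second integrand vanishes on a cube of side $2r$ unless that cube has both a dense and a nondense child. The dense child $Q$ is then a boundary cube, and $|\operatorname{div}z_{2r}|\lesssim\theta(Q)/r$ on its parent. Therefore
$$
|I_r-I_{2r}|\lesssim r^{d-1}\sum_{Q\in\mathcal B,\ \ell(Q)=r}\theta(Q).
$$

*The coarsest scale.* We have $|I_1|\le\operatorname{Per}(C^{(1)})\lesssim\#\{Q\in\mathcal B:\ell(Q)=1\}$.

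Adding these estimates gives (5.16). $\square$

*Proof of Proposition 5.2.* Split the sum in (5.16) into bad and good cubes. Since $\theta\le2$, the bad cubes contribute $\lesssim\mathcal N$ by Lemma 5.3. For the good cubes, the Cauchy–Schwarz inequality, (5.15) and Lemma 5.3 give
$$
\sum\ell(Q)^{d-1}\theta(Q)\le\Big(\sum\ell(Q)^{d-1}E(Q)\theta(Q)^2\Big)^{1/2}\Big(\sum\frac{\ell(Q)^{d-1}}{E(Q)}\Big)^{1/2}\lesssim\big(\mathcal N\operatorname{Per}(C)\big)^{1/2}.
$$
Thus $\operatorname{Per}(C)\lesssim\mathcal N+(\mathcal N\operatorname{Per}(C))^{1/2}$. Since $\operatorname{Per}(C)$ is finite, we conclude from (5.5) that
$$
\operatorname{Per}(C_c)\lesssim\mathcal N\lesssim a(c).
$$
Integration over $c$ gives (1.3) for $X^\delta$, with a constant independent of $\delta$ and $f$. Lemma 2.2 transfers it to $X$. $\square$

Propositions 4.1 and 5.1 prove (I). Propositions 4.2 and 5.2 prove (II).

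## 6. Examples

### 6.1. One subharmonic interval and infinitely many continuation intervals

Averaging over $c$ cannot be omitted, even under Assumption 1. Let $q>0$, and take the model of [8, Section 6.2]:
$$
\mathcal Lu=\beta u'+Ju-\lambda u,\qquad Ju(x)=\lambda\int_0^\infty u(x-y)\mu e^{-\mu y}dy,\qquad\beta,\lambda,\mu>0 .
$$
Put $p(x)=x^2(1-x)^2\mathbf 1_{[0,1]}(x)$ and $p_\rho(x)=\rho p(x/\rho)$. As $\rho\downarrow0$, the function $x\mapsto((q-\mathcal L)p_\rho)(\rho x)$ converges to $-\beta p'$ in $C^1[0,1]$, and it always vanishes at $0$. The zeros $0,\frac12,1$ of $-p'$ are simple, and $-p'>0$ exactly on $(\frac12,1)$. We can therefore fix $\rho<1$ such that $(q-\mathcal L)p_\rho$ is positive on exactly one subinterval of $[0,\rho]$.

Let $O=(0,\rho)\cup\bigcup_{j\ge1}(2j,2j+1)$. Choose a nonnegative $\phi\in C_b^\infty$ of finite variation that is constant near $-\infty$ and vanishes exactly on $\overline O$. Put
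$$
v(x)=\mathbb E_x\int_0^\infty e^{-qt}\phi(X_t)\,dt>0 .
$$
After multiplying $\phi$ by a constant, we have $v>p_\rho$. Define
$$
w=p_\rho+\sum_{j\ge1}\varepsilon_j\,p(\cdot-2j),\qquad g=v-w .
$$
Since $Jp_\rho>0$ on $(0,\infty)$, we can choose summable $\varepsilon_j>0$ so small that $w<v$ and $(q-\mathcal L)w<0$ on every $[2j,2j+1]$. The reward $g$ is then positive, bounded and of class $C^1$.

The function $v$ is $q$-excessive and dominates $g$. It is $q$-harmonic on $O$ and equals $g$ outside $O$. So $v$ is the value function, and the continuation region is $O$.

Now consider $f=(\mathcal L-q)g=(q-\mathcal L)w-\phi$. Outside $\overline O$ it equals $-Jw-\phi<0$, and it is negative on each $[2j,2j+1]$. On $[0,\rho]$ it equals $(q-\mathcal L)p_\rho$, because all jumps are downward. Hence $\{f>0\}$ is a single interval.

We have obtained $n=1$ and $m=\infty$, so the bound $m\le n$ in [8, Proposition 5.2] does not hold in general. Still, $f\in\mathcal F$, and (1.4) applies to the shifts of this reward.

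### 6.2. Models on the line

Assumption 1 covers all completely monotone jump densities. These include the Kou, hyperexponential, variance gamma, stable and tempered stable models, with any drift and Gaussian part. For each of them, the Gittins index [11, 15] of a reward $f\in\mathcal F$ has no more variation than $f$, whether or not $f$ is monotone. By Markov's inequality, the set of levels $c$ at which $C_c$ has at least $N$ boundary points has measure at most $\operatorname{Var}f/N$.

The constant $1$ is attained by the rewards used in the proof of Proposition 4.1. Models with an arbitrary finite jump measure are covered by Remark 5.1.

### 6.3. Stable-like processes

Let $d\ge2$ and $A=0$, and let $\Pi$ have a density comparable to $|y|^{-d-\alpha}$ near the origin. Then $h(r)\asymp r^{-\alpha}$ as $r\downarrow0$, and (II) decides whether (1.2) holds with a finite constant.

- For $1<\alpha<2$, it always holds.
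- For $\alpha=1$, it holds if and only if $\int_{r<|y|\le1}y\,\Pi(dy)$ stays bounded as $r\downarrow0$.
- For $0<\alpha<1$, it holds if and only if the drift $b_1-\int_{|y|\le1}y\,\Pi(dy)$ vanishes.

In particular, (1.2) holds for $\mathcal L=-(-\Delta)^{\alpha/2}$ with any $0<\alpha<2$. By scaling, its constant then depends only on $d$ and $\alpha$, and not on $q$.

## Appendix A. Proof of the convergence of the index

*Proof of Lemma 2.2.* Let $P_t$ and $P_t^n$ be the semigroups of $X$ and $X^n$. Restricting the stopping times in (1.1) to multiples of $s>0$ changes the value by at most $s\|f-c\|_\infty$, uniformly in the process. The restricted value is the fixed point of
$$
u\longmapsto\Big(\int_0^se^{-qt}P_t(f-c)\,dt+e^{-qs}P_su\Big)^+ .
$$
This map contracts the space of bounded, uniformly continuous functions by the factor $e^{-qs}$. For each $u$ in that space and each $t$, we have $P_t^nu\to P_tu$ uniformly. Hence the restricted values converge uniformly. Letting $s\downarrow0$ gives $w_c^n\to w_c$ uniformly.

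If $\xi(x)>c$, then $w_c(x)>0$, so $\xi^n(x)>c$ for large $n$. Thus $\liminf_n\xi^n(x)\ge\xi(x)$.

Conversely, suppose that $\xi^n(x)>c+2\varepsilon$ along a subsequence, with $\varepsilon>0$. By Lemma 2.1(1), there is a fixed ball $B$ centered at $x$ on which $\xi^n>c+\varepsilon$. Let $\sigma_n$ be the exit time of $X^n$ from $B$. The optimal time for level $c+\varepsilon$ from Section 3 is at least $\sigma_n$. Using it at level $c$ gives
$$
w_c^n(x)\ge\varepsilon\,\mathbb E_x\int_0^{\sigma_n}e^{-qt}dt .
$$
The processes $X^n$ converge in law to $X$ in the Skorokhod topology [13, Corollary VII.3.6], so the right side is bounded away from $0$. Hence $w_c(x)>0$, that is, $\xi(x)>c$. This proves $\limsup_n\xi^n(x)\le\xi(x)$.

The functions $\xi^n$ are uniformly bounded, so the last assertion follows from lower semicontinuity of the variation. $\square$
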